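# A short proof of the uniform reduction principle for long-memory sequences

Claude

*Autonomous unpublished manuscript*

The uniform reduction principle of Wu (2003) for one-sided linear processes is derived from the Efron–Stein inequality by an induction on sums with arbitrary weights. The hypotheses are the original ones: square-summable coefficients, innovations with 4 + γ moments, and weighted Sobolev smoothness of the density of a finite block of the series. The resulting bound involves powers of a covariance sequence and implies the original one. Under the corresponding smoothness conditions, the same estimate and one chaining lemma give Wu's maximal inequality for indicator functions, without its logarithmic term, and his limit theorem for the remainder of the empirical process.

*Keywords:* Efron–Stein inequality; empirical process; linear process; long-range dependence; reduction principle.

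## 1. Introduction

Let $X_i=\sum_{j\ge0}a_j\varepsilon_{i-j}$, where the $\varepsilon_j$ are independent and identically distributed with mean zero and variance $\sigma_\varepsilon^2<\infty$, and $\sum a_j^2<\infty$. When the coefficients decay slowly, the fluctuations of $\sum_{i\le n}K(X_i)$ are carried by a few multilinear forms in the innovations. A reduction principle estimates what is left after these forms are subtracted. For statistical purposes the estimate should be uniform in $K$.

For Gaussian sequences the Hermite expansion is available. The remainder after order $p$ is then controlled by the $(p+1)$th power of the covariance; see Taqqu (1975), Breuer and Major (1983) and Dehling and Taqqu (1989). Ho and Hsing (1996, 1997) reached general linear processes through a martingale decomposition. Wu (2003) weakened their assumptions and obtained bounds that are uniform over a weighted Sobolev ball. The martingale decomposition remains in use, for example in the work of Scheffel *et al.* (2026) on heavy tails.

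Wu's proof of the reduction principle rests on eight lemmas (his Lemmas 1, 2, 4, 6–9 and 11). It develops a calculus for the distribution functions of all truncations of $X_i$. It then estimates a triangular family of conditional remainders by tail sums of the coefficients, deduces a bound for each martingale projection of a single summand, and adds up these bounds.

We instead estimate the whole sum at once, allowing it arbitrary weights $c_i$. Up to an error of diagonal size, the effect of one innovation $\varepsilon_j$ on such a sum is $\varepsilon_j$ times a sum of the same kind, of order one lower and with weights $c_ia_{i-j}$. The Efron–Stein inequality therefore closes an induction on the order, and each step supplies one factor of the covariance. The family of truncations, the conditional remainders and their tail estimates are no longer needed. This argument is Lemma 1 below.

The Efron–Stein inequality is due to Efron and Stein (1981) and Steele (1986); for its iterates, see Houdré (1997) and Bousquet and Houdré (2019). Taylor expansion in a single innovation already appears in the work of Ho and Hsing. From Wu (2003) we keep the weighted $L^2$ space, the Sobolev inequality, and the separation of the empirical process into a martingale part and a smooth part. None of the lemmas of these papers is assumed.

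Section 2 states the results, which contain Theorems 1–3 of Wu (2003) under the same numbers. Section 3 gives the proofs.

## 2. Main results

As in Wu (2003), we normalize $a_0=1$. Put $a_j=0$ for $j<0$. Fix $\gamma\ge0$ and an integer $p\ge0$, and let $w(t)=(1+|t|)^\gamma$. The class $\mathcal K(\gamma)$ consists of the locally absolutely continuous functions $K$ with $K(0)=0$ and $\int K'(t)^2w(t)^{-1}dt\le1$.

Write $F$ and $F_\kappa$ for the distribution functions of $X_0$ and $\sum_{j<\kappa}a_j\varepsilon_{-j}$, and $f$ and $f_\kappa$ for their densities. Let $K_\infty(x)=\mathrm EK(X_0+x)$ and

$$U_{i,0}=1,\qquad U_{i,r}=\sum_{0\le j_1<\dots<j_r}\ \prod_{s=1}^r a_{j_s}\varepsilon_{i-j_s}.$$

The remainders to be estimated are

$$S_n(K;p)=\sum_{i=1}^n\Big[K(X_i)-\sum_{r=0}^pK_\infty^{(r)}(0)U_{i,r}\Big]$$

and

$$S_n(t;p)=\sum_{i=1}^nL_i(t),\qquad L_i(t)=\mathbf 1(X_i\le t)-\sum_{r=0}^p(-1)^rF^{(r)}(t)U_{i,r}.$$

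Wu's hypotheses take the following form.

**Condition $(\gamma,m)$.** *We have $\mathrm E|\varepsilon_0|^{4+\gamma}<\infty$, and there is an integer $\kappa\ge1$ such that $f_\kappa\in\mathcal C^m$ and $\int|f_\kappa^{(r)}(t)|^2w(t)\,dt<\infty$ for $0\le r\le m$.*

Our bounds are expressed through

$$\rho_k=\sum_j|a_ja_{j+k}|,\qquad \Lambda_{n,p}=\sum_{i,k=1}^n\rho_{i-k}^{\,p+1}.$$

Since $\rho_0\ge1$, we have $\Lambda_{n,p}\ge n$. Wu's bounds use $A_n(k)=\sum_{i\ge n}|a_i|^k$ and

$$\theta_{n,p}=|a_{n-1}|\big[|a_{n-1}|+A_n^{1/2}(4)+A_n^{p/2}(2)\big],\qquad \Theta_{n,p}=\sum_{k=1}^n\theta_{k,p},$$

$$\Xi_{n,p}=n\Theta_{n,p}^2+\sum_{i\ge1}(\Theta_{n+i,p}-\Theta_{i,p})^2.$$

Outer expectation is denoted by $\mathrm E^*$.

**Theorem 1.** *Under Condition $(\gamma,p)$,*

$$\mathrm E^*\Big[\sup_{K\in\mathcal K(\gamma)}|S_n(K;p)|^2\Big]=O(\Lambda_{n,p}),\qquad\text{and}\qquad\Lambda_{n,p}=O(\Xi_{n,p}).$$

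One further derivative allows jumps.

**Theorem 2.** *Under Condition $(\gamma,p+1)$,*

$$\mathrm E\Big[\sup_{t\in\mathbb R}w(t)|S_n(t;p)|^2\Big]=O(\Lambda_{n,p}).$$

For a fixed integer $I\ge0$, let $\mathcal K(\gamma;I)$ be the class of functions $\sum_{l=1}^{I+1}\mathbf 1_{[\lambda_{l-1},\lambda_l)}K_l$, where $-\infty=\lambda_0<\dots<\lambda_{I+1}=\infty$, $K_l\in\mathcal K(\gamma)$ and $K_l^2\le w$.

**Corollary 1.** *Under Condition $(\gamma,p+1)$, the bound of Theorem 1 holds with $\mathcal K(\gamma;I)$ in place of $\mathcal K(\gamma)$.*

For the limit theorem, let $\ell$ be slowly varying and let $\mathbb B$ be a two-sided standard Brownian motion. When $0<r(2\beta-1)<1$, put $\sigma_{n,r}=n^{1-r(\beta-1/2)}\ell^r(n)$ and

$$Z_{r,\beta}=\sigma_\varepsilon^r\int_{x_1<\dots<x_r<1}\Big[\int_0^1\prod_{i=1}^r(s-x_i)_+^{-\beta}\,ds\Big]d\mathbb B(x_1)\cdots d\mathbb B(x_r).$$

Wu scales $Z_{r,\beta}$ to have variance one; with that convention a constant factor has to be included in $\sigma_{n,r}$. Weak convergence of processes is understood in $\ell^\infty(\mathbb R)$ with the supremum norm. It implies weak convergence in the Skorokhod space.

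**Theorem 3.** (i) *Assume Condition $(0,p+1)$ and $\sum_k\rho_k^{p+1}<\infty$. Then $S_n(\cdot\,;p)/\sqrt n$ converges weakly to a tight centred Gaussian process. For $a_n=n^{-\beta}\ell(n)$, $n\ge1$, the summability condition holds if $(p+1)(2\beta-1)>1$. It also holds if $(p+1)(2\beta-1)=1$ and $\sum_n|\ell(n)|^{p+1}/n<\infty$.*

(ii) *Assume Condition $(0,p+2)$, $a_n=n^{-\beta}\ell(n)$ for $n\ge1$, and $0<(p+1)(2\beta-1)<1$. Then*

$$S_n(\cdot\,;p)/\sigma_{n,p+1}\Rightarrow(-1)^{p+1}f^{(p)}(\cdot)\,Z_{p+1,\beta}.$$

*Remark 1.* The bound in Wu's Theorem 2 and Corollary 1 is $O(n\log^2n+\Xi_{n,p})$, and his Theorem 3(i) assumes Condition $(0,p+2)$. The passage from $\Xi_{n,p}$ to $\Lambda_{n,p}$ can be a strict gain. If $a_n=n^{-\beta}$, $p\ge1$ and $(p+1)(2\beta-1)=1$, then $\Lambda_{n,p}$ has order $n\log n$, whereas $n\Theta_{n,p}^2$ has order $n\log^2n$.

*Remark 2.* The order $\Lambda_{n,p}$ in Theorem 2 cannot be lowered in general. For Gaussian innovations and $a_j\ge0$, the Hermite component of $S_n(t;p)$ of order $p+1$ has variance $\sigma_\varepsilon^{2p+2}f^{(p)}(t)^2\Lambda_{n,p}/(p+1)!$.

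## 3. Proofs

Theorem 1 uses Lemmas 1 and 2, together with the comparison of the two rates in Lemma 3. Lemma 4 is needed only for the results on indicators. Throughout, $\mathrm E|\varepsilon_0|^{4+\gamma}<\infty$. Constants $C$ never depend on $n$, on the indices $i,j,m$, or on the weights $c_i$.

Let $\mathcal H=L^2(w(t)dt)$. For a function $Z$, random or not, put

$$\|Z\|^2=\mathrm E\int Z(t)^2w(t)\,dt,\qquad \|Z\|_*^2=\|Z\|^2+\|Z'\|^2.$$

Derivatives may be taken in the weak sense. If $h$ is non-random and $\|h\|_*<\infty$, then $wh^2$ is integrable and $|(wh^2)'|\le w(\gamma h^2+2|hh'|)$. Hence

$$\sup_tw(t)h(t)^2\le(1+\gamma)\|h\|_*^2.\tag{1}$$

Write $T_xg=g(\cdot-x)$. From $w(s+t)\le w(s)w(t)$ we get $\|T_xg\|^2\le w(x)\|g\|^2$. Taylor's formula with integral remainder and Minkowski's inequality then give, for real $x$,

$$\|T_xg-g\|\le|x|\,w(x)^{1/2}\|g'\|,\qquad\|T_xg-g+xg'\|\le x^2w(x)^{1/2}\|g''\|.\tag{2}$$

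We shall use Rosenthal's inequality (Hall and Heyde 1980, Theorem 2.12): for $q\ge2$ and martingale differences $\xi_i$ with respect to a filtration $(\mathcal G_i)$,

$$\mathrm E\Big|\sum\xi_i\Big|^q\le C_q\,\mathrm E\Big[\sum\mathrm E(\xi_i^2\mid\mathcal G_{i-1})\Big]^{q/2}+C_q\sum\mathrm E|\xi_i|^q.\tag{3}$$

It shows that $\mathrm E|X_0|^{4+\gamma}<\infty$. If $Y$ is any subseries of $X_i$, then $\mathrm E|Y|^{4+\gamma}\le\mathrm E|X_0|^{4+\gamma}$ by Jensen's inequality. Thus, uniformly over such $Y$,

$$\|T_YZ\|\le C\|Z\|\quad\text{whenever $Z$ is independent of $Y$.}\tag{4}$$

Let $\mathrm E_j$ denote integration over $\varepsilon_j$ alone, and let $\Delta_jZ=Z-\mathrm E_jZ$. Both operators are contractions for $\|\cdot\|$. The Efron–Stein inequality states that, if $\mathrm EZ=0$ and $\|Z\|<\infty$, then

$$\|Z\|^2\le\sum_j\|\Delta_jZ\|^2.\tag{5}$$

To see this, let $\mathcal F_j=\sigma(\varepsilon_k:k\le j)$. Then $Z$ is the orthogonal sum of the terms $\mathcal P_jZ=\mathrm E(Z\mid\mathcal F_j)-\mathrm E(Z\mid\mathcal F_{j-1})$, and $\mathcal P_jZ=\mathrm E(\Delta_jZ\mid\mathcal F_j)$.

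Finally, let $b_j=a_j\mathbf 1(j\ge\kappa)$. Define $Y_i$ and $V_{i,r}$ as $X_i$ and $U_{i,r}$, with $b$ in place of $a$. For a bounded function $g$ with $g',\dots,g^{(p+1)}\in\mathcal H$, put $\bar g=\mathrm ET_{Y_0}g$ and

$$R_i^pg=T_{Y_i}g-\sum_{r=0}^p(-1)^r\bar g^{(r)}V_{i,r}.$$

By Fubini's theorem and (4), $\bar g^{(r)}=\mathrm ET_{Y_0}g^{(r)}\in\mathcal H$ for $1\le r\le p+1$. By (2), $\|T_{Y_i}g-\bar g\|\le\|T_{Y_i}g-g\|<\infty$. So $R_i^pg$ has finite norm, and its mean is zero.

**Lemma 1.** *Let $g$ be bounded, with $g',\dots,g^{(p+1)}\in\mathcal H$. For all finitely supported real sequences $(c_i)$ and all $j$, with the convention $0^0=1$,*

$$\Big\|\Delta_j\sum_ic_iR_i^pg\Big\|^2\le C\sum_{i,k}|c_ic_k|\,|a_{i-j}a_{k-j}|\,\rho_{i-k}^{\,p},\tag{6}$$

$$\Big\|\sum_ic_iR_i^pg\Big\|^2\le C\sum_{i,k}|c_ic_k|\,\rho_{i-k}^{\,p+1}.\tag{7}$$

*Proof.* Summing (6) over $j$ and using (5) gives (7). We prove (6) by induction on $p$.

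Given $i$ and $j$, put $x=b_{i-j}\varepsilon_j$ and $Y=Y_i-x$. Then $Y$ does not involve $\varepsilon_j$, and $\mathrm E[x^sw(x)]\le Cb_{i-j}^s$ for $s=2,4$. For $p=0$,

$$\Delta_jR_i^0g=\Delta_jT_Y(T_xg-g).$$

By (2) and (4) this has norm at most $C|b_{i-j}|$, and (6) follows from the triangle inequality.

Let $p\ge1$. Since $\mathrm E_jx=0$,

$$\Delta_jT_{Y_i}g+x\,\mathrm E_jT_{Y_i}g'=\Delta_jT_Y(T_xg-g+xg')+x\,\mathrm E_jT_Y(T_xg'-g').$$

Call this quantity $e_{ij}$. By (2) and (4), applied to the right side, $\|e_{ij}\|\le Cb_{i-j}^2$. Multilinearity gives $\Delta_jV_{i,r}=x\,\mathrm E_jV_{i,r-1}$ for $r\ge1$. Therefore $\Delta_jR_i^pg=-x\,\mathrm E_jR_i^{p-1}g'+e_{ij}$, and

$$\Delta_j\sum_ic_iR_i^pg=-\varepsilon_j\,\mathrm E_j\Big[\sum_ic_ib_{i-j}R_i^{p-1}g'\Big]+\sum_ic_ie_{ij}.\tag{8}$$

The function $g'$ is bounded, by (1). So (7) at order $p-1$ applies to $g'$ with the weights $c_ib_{i-j}$. As $\varepsilon_j$ is independent of the factor it multiplies, the squared norm of the first term in (8) is bounded by the right side of (6). For the second term, Cauchy's inequality gives

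$$\Big\|\sum_ic_ie_{ij}\Big\|^2\le C\Big(\sum_i|c_i|a_{i-j}^2\Big)^2\le C\rho_0\sum_ic_i^2a_{i-j}^2,$$

which is covered by the terms $i=k$ in (6). □

For Theorems 2 and 3 we write $S_n(\cdot\,;p)=D_n+W_n$, where

$$D_n(t)=\sum_{i=1}^n[\mathbf 1(X_i\le t)-F_\kappa(t-Y_i)],$$

$$W_n=\sum_{i=1}^nJ_i,\qquad J_i=T_{Y_i}F_\kappa-\sum_{r=0}^p(-1)^rF^{(r)}U_{i,r}.$$

**Lemma 2.** *Under Condition $(\gamma,p)$, $\|S_n(\cdot\,;p)\|^2\le C\Lambda_{n,p}$. Under Condition $(\gamma,p+1)$, $\|W_n\|_*^2\le C\Lambda_{n,p}$.*

*Proof.* Take $g=F_\kappa$. Then $\bar g=F$, so $F',\dots,F^{(p+1)}\in\mathcal H$. Also

$$\|\mathbf 1(X_0\le\cdot)-F\|^2\le\|\mathbf 1(X_0\le\cdot)-\mathbf 1(0\le\cdot)\|^2\le\mathrm E(1+|X_0|)^{1+\gamma}.\tag{9}$$

Hence $\|L_0\|<\infty$. Since $\mathrm E(U_{i,r}\mid\mathcal F_{i-\kappa})=V_{i,r}$, we have $\mathrm E(L_i\mid\mathcal F_{i-\kappa})=R_i^pF_\kappa$. The differences $L_i-R_i^pF_\kappa$ are therefore orthogonal at lags $\kappa$ or more, and (7) yields

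$$\|S_n(\cdot\,;p)\|^2\le4\kappa n\|L_0\|^2+2\Big\|\sum_{i=1}^nR_i^pF_\kappa\Big\|^2\le C\Lambda_{n,p}.$$

Under Condition $(\gamma,p+1)$, Lemma 1 also applies to $g=f_\kappa$. The functions $J_i$ and $J_i'$ are $\mathcal F_i$-measurable and have finite norm, and

$$\mathrm E(J_i\mid\mathcal F_{i-\kappa})=R_i^pF_\kappa,\qquad\mathrm E(J_i'\mid\mathcal F_{i-\kappa})=R_i^pf_\kappa.\tag{10}$$

So the same estimate holds for $W_n$ and $W_n'$. □

**Lemma 3.** *Let $u_j=|a_j|A_j^{p/2}(2)$ for $j\ge0$, and $u_j=0$ for $j<0$. Then $\rho_k^{p+1}\le(p+1)\sum_ju_ju_{j+k}$, and $\Lambda_{n,p}\le C\,\Xi_{n,p}$.*

*Proof.* By symmetry, take $k\ge0$. Expand the power and single out the smallest index. By Cauchy's inequality,

$$\rho_k^{p+1}\le(p+1)\sum_{j\ge0}|a_ja_{j+k}|\Big(\sum_{l\ge j}|a_la_{l+k}|\Big)^p\le(p+1)\sum_ju_ju_{j+k}.$$

Consequently

$$\Lambda_{n,p}\le(p+1)\sum_{j\le n}\Big(\sum_{i=1}^nu_{i-j}\Big)^2.$$

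From $A_j(2)=a_j^2+A_{j+1}(2)$ we get $u_j\le C\theta_{j+1,p}$. The inner sum is thus at most $C\Theta_{n,p}$ for $1\le j\le n$, and at most $C(\Theta_{n+1-j,p}-\Theta_{1-j,p})$ for $j\le0$. □

The last lemma is a standard dyadic chaining with an exponent $q>2$. Weighted bounds of this kind, free of logarithms, appear in Wu (2004). Put

$$v(t)=(1+|t|)^{1+\gamma/2},\qquad|h|_v=\sup_tv(t)|h(t)|,\qquad\pi_mh(t)=h(2^{-m}\lfloor2^mt\rfloor).$$

**Lemma 4.** *If $f_\kappa\le M<\infty$, there is an $\eta>0$ such that, for $1\le2^m\le n$,*

$$\mathrm E|D_n|_v^2\le Cn,\qquad\mathrm E|D_n-\pi_mD_n|_v^2\le Cn2^{-2m\eta}.$$

*Proof.* Let $q=(6+2\gamma)/(2+\gamma)>2$ and $\eta=1/2-1/q$. For an interval $B$ of length $|B|\le\infty$, put

$$\nu(B)=\sum_{i=1}^nP(X_i\in B\mid\mathcal F_{i-\kappa}),\qquad D_n(B)=\sum_{i=1}^n\mathbf 1(X_i\in B)-\nu(B).$$

Then $\nu(B)\le n\min(1,M|B|)$ and $\mathrm E\nu(B)=nP(X_0\in B)$. Along each residue class modulo $\kappa$, the summands of $D_n(B)$ are martingale differences bounded by 1. If $\delta=\min(1,|B|)\ge1/n$, then (3) gives

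$$\mathrm E|D_n(B)|^q\le C\,\mathrm E[\nu(B)^{q/2}+\nu(B)]\le C(\sqrt n\,\delta^\eta)^qP(X_0\in B).\tag{11}$$

We bound each supremum below by a sum. Since $D_n(l)=D_n((-\infty,l])=-D_n((l,\infty))$,

$$\mathrm E|\pi_0D_n|_v^q\le Cn^{q/2}\sum_{l\in\mathbb Z}v(l)^qP(|X_0|\ge|l|)\le Cn^{q/2}\,\mathrm E(1+|X_0|)^{4+\gamma}.$$

Let $N=\lfloor\log_2n\rfloor$, and let $\mathcal B_m$ be the family of intervals $(l2^{-m},(l+1)2^{-m}]$, $l\in\mathbb Z$. Note that

$$\sum_{B\in\mathcal B_m}\Big(\sup_Bv\Big)^qP(X_0\in B)\le C\,\mathrm Ev(X_0)^q<\infty.$$

The difference $\pi_mD_n(t)-\pi_{m-1}D_n(t)$ is either zero or equal to $D_n(B)$ for some $B\in\mathcal B_m$ within distance 1 of $t$. So (11) gives

$$\mathrm E|\pi_mD_n-\pi_{m-1}D_n|_v^q\le C(\sqrt n\,2^{-m\eta})^q,\qquad1\le m\le N.$$

Next, let $B\in\mathcal B_N$ have left endpoint $2^{-N}\lfloor2^Nt\rfloor$. By monotonicity,

$$|D_n(t)-\pi_ND_n(t)|\le|D_n(B)|+\nu(B).$$

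Here $\nu(B)\le2M$, so $\mathrm E\nu(B)^q\le CnP(X_0\in B)$, which is within the bound (11). Hence

$$\mathrm E|D_n-\pi_ND_n|_v^q\le C(\sqrt n\,2^{-N\eta})^q.$$

Both assertions follow on summing a geometric series in $L^q$. □

We now turn to the results of Section 2.

*Proof of Theorem 1.* For $K\in\mathcal K(\gamma)$, the linear functional $\varphi(h)=-\int K'(t)h(t)\,dt$ has norm at most 1 on $\mathcal H$, and

$$K(y)=\varphi\big(\mathbf 1(y\le\cdot)-\mathbf 1(0\le\cdot)\big).$$

Put $y=X_0+x$ and take expectations, which is legitimate by the estimate in (9). This gives $K_\infty(x)=\varphi(T_xF-\mathbf 1(0\le\cdot))$. Since $F',\dots,F^{(p+1)}\in\mathcal H$, (2) shows that the argument of $\varphi$ is $p$ times continuously differentiable as a map from $\mathbb R$ to $\mathcal H$. Thus $K_\infty^{(r)}(0)=(-1)^r\varphi(F^{(r)})$ for $1\le r\le p$, and $S_n(K;p)=\varphi(S_n(\cdot\,;p))$. Therefore

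$$\sup_{K\in\mathcal K(\gamma)}|S_n(K;p)|^2\le\int S_n(t;p)^2w(t)\,dt.$$

The right side is measurable, and Lemmas 2 and 3 finish the proof. □

*Proof of Theorem 2.* By (1) and Lemma 2, $\mathrm E\sup_tw(t)W_n(t)^2\le C\Lambda_{n,p}$. By (1) again, $f_\kappa$ is bounded. Since $w\le v^2$, Lemma 4 gives $\mathrm E\sup_tw(t)D_n(t)^2\le Cn\le C\Lambda_{n,p}$. □

*Proof of Corollary 1.* Every $K\in\mathcal K(\gamma;I)$ can be written as

$$K=c+\sqrt{I+1}\,K_0+\sum_{l=1}^Ih_l\mathbf 1(\cdot<\lambda_l),$$

where $c$ is a constant, $K_0\in\mathcal K(\gamma)$ and $h_l^2\le4w(\lambda_l)$. Hence

$$S_n(K;p)=\sqrt{I+1}\,S_n(K_0;p)+\sum_{l=1}^Ih_lS_n(\lambda_l-;p),$$

and Theorems 1 and 2 apply. □

*Proof of Theorem 3.* (i) We use martingale approximation in the manner of Gordin (1969); see also Hall and Heyde (1980, Chapter 5). There is a summable sequence $\mu_i\ge0$ such that

$$\Big\|\sum_{i\in G}\mathcal P_0J_i\Big\|_*^2\le\sum_{i\in G}\mu_i\quad\text{for every finite }G\subset\{0,1,\dots\}.\tag{12}$$

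Indeed, for $G\subset[\kappa,\infty)$, relations (10) and (6) give (12) with $\mu_i=C|a_i|\sum_k|a_k|\rho_{i-k}^p$, and these numbers have sum at most $C\sum_k\rho_k^{p+1}$. To include the indices $i<\kappa$, double $C$ and put $\mu_i=2\kappa\|J_0\|_*^2$ for those indices.

By (12), the series $d_j=\sum_{i\ge j}\mathcal P_jJ_i$ converge in $\|\cdot\|_*$. They form a stationary sequence of martingale differences. With $\tau_m=\sum_{i\ge m}\mu_i$, orthogonality and stationarity give

$$\Big\|W_n-\sum_{j=1}^nd_j\Big\|_*^2=\sum_{j\le0}\Big\|\sum_{i=1}^n\mathcal P_jJ_i\Big\|_*^2+\sum_{j=1}^n\Big\|\sum_{i>n}\mathcal P_jJ_i\Big\|_*^2\le2\sum_{m=1}^n\tau_m=o(n).\tag{13}$$

The $i$th summand of $D_n(t)$ is the sum of its projections $\mathcal P_j$ over $i-\kappa<j\le i$, and these are bounded. Regrouping by $j$ shows that $D_n(t)$ is a sum of stationary martingale differences plus $O(1)$. By (1) and (13), it follows that $S_n(t;p)$ is a sum of $n$ stationary, ergodic, square-integrable martingale differences for $(\mathcal F_j)$, plus $o_P(\sqrt n)$. Such sums, divided by $\sqrt n$, have centred normal limits (Billingsley 1961). The Cramér–Wold device gives convergence of the finite-dimensional distributions.

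For tightness, let $Q$ be an orthogonal projection of finite rank in the separable Hilbert space $\{h:\|h\|_*<\infty\}$. Put

$$H_n=\sum_{j=1}^nQd_j+\mathbf 1_{[-m,m)}\,\pi_mD_n.$$

By (1), (13), the orthogonality of the $d_j-Qd_j$ and Lemma 4,

$$\limsup_{n\to\infty}\frac1n\,\mathrm E\sup_t|S_n(t;p)-H_n(t)|^2\le C\big(\|d_0-Qd_0\|_*^2+2^{-2m\eta}+m^{-2}\big).$$

Here $C$ does not depend on $Q$ or $m$, so the right side can be made arbitrarily small. For fixed $Q$ and $m$, the sequence $H_n/\sqrt n$ is bounded in probability in a fixed finite-dimensional space of bounded functions. Partition $\mathbb R$ into finitely many sets on which a basis of this space is nearly constant. For any $\epsilon>0$ we obtain in this way a finite partition such that, for large $n$, the probability that $S_n(\cdot\,;p)/\sqrt n$ oscillates by more than $\epsilon$ on some cell is below $\epsilon$. This property and finite-dimensional convergence imply weak convergence to a tight limit (van der Vaart and Wellner 1996, Theorems 1.5.4 and 1.5.6).

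Finally, if $a_n=n^{-\beta}\ell(n)$ with $\beta>1/2$, Karamata's theorem gives

$$u_n=O\big(n^{-[1+(p+1)(2\beta-1)]/2}|\ell(n)|^{p+1}\big).$$

This is summable in both stated cases, and $\sum_k\rho_k^{p+1}\le(p+1)(\sum_ju_j)^2$ by Lemma 3.

(ii) Here $1/2<\beta<1$, and the usual covariance estimate for regularly varying coefficients gives $\rho_k=O(k^{1-2\beta}\ell^2(k))$. By Karamata's theorem, $n\sum_{|k|<n}\rho_k^{p+1}=O(\sigma_{n,p+1}^2)$. Since $\rho_k\to0$ and $n=o(\sigma_{n,p+1}^2)$,

$$\Lambda_{n,p+1}\le n\sum_{|k|<n}\rho_k^{p+2}=o(\sigma_{n,p+1}^2).$$

Theorem 2 at order $p+1$ now shows that the last term in

$$S_n(t;p)=(-1)^{p+1}f^{(p)}(t)\sum_{i=1}^nU_{i,p+1}+S_n(t;p+1)$$

is $o_P(\sigma_{n,p+1})$ uniformly in $t$. The function $f^{(p)}$ is bounded, by (1). As in Wu (2003), we conclude with the classical limit theorem for multilinear forms (Surgailis 1982): for these coefficients, $\sigma_{n,r}^{-1}\sum_{i=1}^nU_{i,r}\Rightarrow Z_{r,\beta}$ whenever $0<r(2\beta-1)<1$. □
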